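# A Square-Root Law for the Noise Gain of Linear Systems with Quadratic Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether a quadratic output can be a better sensor than a linear one. For a linear system driven by an input of amplitude at most one, we study the least factor by which bounded measurement noise is amplified when the state is estimated on a window of length $T$. Among single-input single-output systems of order $n$ whose matrices have norm at most one, and for fixed $T$, the best factor is $n^{(1+o(1))n}$ with a linear output and $n^{(1+o(1))\sqrt n}$ with a quadratic output. For a fixed system with $p$ inputs and $q$ purely quadratic outputs, the factor is either infinite or of exact order $T^{-\kappa}$ as $T\to0$. For almost every such system, $\kappa$ is the least integer with $pq\,\kappa(\kappa+1)/2\ge n$. The lower bounds cover all estimators and all feedback choices of the input. The upper bounds for quadratic outputs are attained globally, up to a decaying transient, by a Kalman-type observer for the minimal linear time-varying immersion, driven by a sum of sinusoids.

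## I. Introduction

### A. Motivation

Estimating many states from few sensors is an ill-conditioned task. With one linear output and $n$ states, a fast observer must in effect differentiate its measurement $n-1$ times. A nonlinear output is usually regarded as a further difficulty.

We consider systems of the form

$$\dot x=Ax+Bu,\qquad y_h=\tfrac12x^\top C_hx+d_h^\top x,\quad h=1,\dots,q, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and symmetric $C_h$. Squared ranges and energies are outputs of this type. Berkane, Theodosis, Hamel and Dimarogonas [1] immerse (1) into

$$\dot z=\mathcal A(u)z+\mathcal Bu,\qquad y=\mathcal Cz,\qquad z\in\mathbb R^{n+m}, \tag{2}$$

using a minimal number $m\le n(n+1)/2$ of auxiliary states. Once the input is fixed, (2) is linear time-varying (LTV), and Kalman-type observers converge globally if it is uniformly observable.

Since (2) can have about $n^2/2$ states, one expects it to be much worse conditioned than a linear problem of order $n$. However, the input now affects what is observed, which never happens with a linear output. This suggests the following question: *with a well-chosen bounded input, can a quadratic output determine the state more accurately than every linear output, and by how much?*

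### B. Literature Review

The immersion (2) goes back to the finiteness criterion of [2]. Excitation conditions for it appear in [3] and, for range measurements, in [4]. Necessary and sufficient conditions for a class of such cascades were recently given in [5]. These works decide whether a given input yields uniform observability. They do not optimize the sensitivity to noise.

For linear systems, the short-time blow-up of the inverse Gramian is governed by the Kalman index [6]; see [7] for finer expansions. By duality, one linear output gives a noise gain of order at least $T^{-(n-1)}$. Worst-case ratios of state error to output error are used as measures of nonlinear observability in [8].

The idea that a fast input creates additional "virtual" measurements is due to the signal injection literature, notably [9], [10]. Our demodulation by repeated moving averages follows that line of work. The virtual measurements used below are among the Lie derivatives in the rank condition of [11]. Finally, a triangular count similar to ours gives root-exponential upper bounds on singular values of Sylvester solutions in [12]. To our knowledge, the optimal dependence of the noise gain on $n$ has not been determined for (1).

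### C. Contributions

For single-input single-output systems with normalized matrices and a fixed window, we find the leading term of the logarithm of the best noise gain. It is $n\log n$ for linear outputs and $\sqrt n\log n$ for quadratic outputs (Theorem III.1). The latter is attained by a chain of integrators with a sum-of-squares output.

For any number of inputs and outputs, we then bound the gain of a fixed system on short windows by a rank index $\kappa$ (Theorem III.2). The order is exact for purely quadratic outputs. Generically, $\kappa$ is about $\sqrt{2n/(pq)}$, whereas $q$ linear outputs have exponent at least $n/q-1$.

Both upper bounds come from one estimate for (2), in which the auxiliary states affect only the frequencies of the input. The model is assumed exact, and the input is devoted to probing.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathbf e_k$ for coordinate vectors, and $\iota=\sqrt{-1}$. The matrix $D$ has rows $d_h^\top$, and $\mathbf L_A(X):=XA+A^\top X$. For a signal $g$, $\|g\|_\infty$ is its supremum on the interval in use, and

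$$\langle g\rangle_t:=\Big(\frac1T\int_t^{t+T}|g(s)|^2ds\Big)^{1/2}.$$

The $k$-fold primitive of $u$ from time $0$ is $u^{[k]}$. Throughout,

$$\|A\|\le1,\quad\|B\|\le1,\quad\sum_h\|C_h\|^2\le1,\quad\sum_h|d_h|^2\le1,\quad|u(t)|\le1. \tag{3}$$

Any system with a bounded input can be brought to this form by rescaling time, input, state and outputs.

For $v\in\mathbb R^n$ and $i,j\ge0$, let $K_{ij}(v)$ be the $q\times p$ matrix whose $h$-th row is $(C_hA^iv)^\top A^jB$. It is linear in $v$, and $\|K_{ij}(v)\|\le|v|$.

An *estimation scheme* on $[0,T]$ receives the measurement $y+\nu$. It selects a measurable input, possibly as a causal function of this measurement, and returns an estimate $\hat x$. We require the loop to have a solution when $x(0)=0$ and $\nu=0$. The *gain* of the scheme is the least $\gamma$ such that

$$|\hat x-x(T)|\le\gamma\|\nu\|_\infty$$

in every run, for all $x(0)\in\mathbb R^n$ and all bounded measurable $\nu$. The infimum of $\gamma$ over all schemes is denoted by $\Gamma(T)$. It is nonincreasing in $T$, since early data can be ignored.

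We will use the following interpolation bound. All lemmas are proved in the Appendix.

**Lemma II.1.** *Take $M$ points of $[0,1]$ at mutual distance at least $1/(4M)$. If a vector polynomial of degree less than $M$ has norm at most $\varepsilon$ at these points, then each of its coefficients has norm at most $(16e)^M\varepsilon$.*

## III. Noise Gain of the Extended System

### A. General Bounds

We begin with an obstruction that applies to every scheme.

**Lemma III.1.** *For a scheme with finite gain $\gamma$, let $u$ and $\phi$ be the input and the state in the noise-free run from $x(0)=0$. Then $\gamma\|s_v\|_\infty\ge e^{-T}|v|$ for all $v\in\mathbb R^n$, where*

$$s_v(t):=\big((C_h\phi(t)+d_h)^\top e^{At}v\big)_{h=1}^q=De^{At}v+\sum_{i,j\ge0}\frac{t^i}{i!}K_{ij}(v)\,u^{[j+1]}(t). \tag{4}$$

The linear part of the output gives a series with one index, and the quadratic part gives a series with two. This is the source of the square root.

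For upper bounds we use the extension of [1], written in an arbitrary basis. Let $Q_1,\dots,Q_m$ be a basis of the smallest $\mathbf L_A$-invariant space containing all $C_h$. Write $\mathbf L_A(Q_k)=\sum_l\Lambda_{kl}Q_l$ and $C_h=\sum_kF_{hk}Q_k$. With $\xi_k:=\frac12x^\top Q_kx$ and $z:=(\xi,x)$, system (2) holds with

$$\mathcal A(u)=\begin{bmatrix}\Lambda&U(u)\\0&A\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}F&D\end{bmatrix},$$

where $U(u)$ has rows $(Bu)^\top Q_k$. Put $\ell:=n+m$. A solution $\tilde z=(\tilde\xi,\tilde x)$ of $\dot{\tilde z}=\mathcal A(u)\tilde z$ is called an *error solution*.

We use the Kalman-type observer with a forgetting factor [13]:

$$\begin{aligned}\dot{\hat z}&=\mathcal A(u)\hat z+\mathcal Bu+P\mathcal C^\top(y+\nu-\mathcal C\hat z),\\ \dot P&=\mathcal A(u)P+P\mathcal A(u)^\top-P\mathcal C^\top\mathcal CP+P/T,\qquad P(0)\succ0.\end{aligned} \tag{5}$$

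**Lemma III.2.** *Let $T\le1$. Suppose that, for some input, every error solution satisfies*

$$|\tilde x(t)|\le G\,\langle\mathcal C\tilde z\rangle_t\qquad\text{for all }t\ge0. \tag{6}$$

*Then $\Gamma(T)\le5G$. Moreover, for all initial conditions and all $t\ge T$, the $x$-component of (5) satisfies*

$$|\hat x(t)-x(t)|\le5G\Big(\|\nu\|_\infty+\sqrt{V_0/T}\,e^{-t/(2T)}\Big), \tag{7}$$

*where $V_0:=(\hat z(0)-z(0))^\top P(0)^{-1}(\hat z(0)-z(0))$.*

It remains to design the input. Given $T\le1$ and an integer $M\ge2$, set

$$r:=p+\lceil\ell/M^2\rceil,\qquad\theta:=M/T,\qquad\Delta:=8\pi\theta,\qquad\Omega:=rM\Delta,$$

and apply

$$u(t)=\frac1{pM}\sum_{a=1}^p\sum_{l=0}^{M-1}\mathbf e_a\cos(\omega_{al}t),\qquad\omega_{al}:=\Omega+(rl+a-1)\Delta. \tag{8}$$

The frequencies are distinct multiples of $\Delta$ in $[\Omega,2\Omega)$, and $|u|\le1$. The next lemma is the main technical step.

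**Lemma III.3.** *There is an absolute constant $c$ such that, under (8), every error solution satisfies*

$$\|K_{ij}(\tilde x(t))\|\le p^2c^M\,\theta^i\,\Omega^{j+1}\Big(\langle\mathcal C\tilde z\rangle_t+\theta^{-M}|\tilde x(t)|\Big) \tag{9}$$

*for all $t\ge0$, $i\ge0$ and $0\le j<M$.*

The auxiliary error $\tilde\xi$ may be arbitrarily large in (9). The number of auxiliary states enters only through $\Omega$.

### B. Single-Output Systems

Let $p=q=1$ and fix $T>0$. Denote by $\Gamma_n^{\rm quad}(T)$ the infimum of $\Gamma(T)$ over all systems of order $n$ satisfying (3). Define $\Gamma_n^{\rm lin}(T)$ in the same way with $C=0$. In this subsection $n$ is large and implied constants depend only on $T$. By monotonicity, we may assume $T\le1$ when proving upper bounds.

*Linear outputs.* Choose a unit vector $v$ with $d^\top A^iv=0$ for $i\le n-2$. Then $\|s_v\|_\infty\le e^TT^{n-1}/(n-1)!$, and Lemma III.1 gives $\log\Gamma(T)\ge n\log n-O(n)$.

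Conversely, consider the chain

$$\dot x_0=u,\qquad\dot x_k=x_{k-1},\quad k=1,\dots,n-1, \tag{10}$$

with $u=0$ and $y=x_{n-1}$. The output is a polynomial in $t/T$ with coefficients $x_{n-1-i}(0)T^i/i!$. By Lemma II.1, interpolation at $n$ equally spaced times has gain at most $e\sqrt n\,(16e)^n(n-1)!\,T^{1-n}$. Hence $\log\Gamma_n^{\rm lin}(T)=n\log n+O(n)$.

*Quadratic outputs, lower bound.* Take any system and any scheme of finite gain, with $u$ and $\phi$ as in Lemma III.1. Put

$$S:=\big\lceil\sqrt{n/\log n}\,\big\rceil,\qquad L:=\lfloor\sqrt n\rfloor-S-1,$$

and divide $[0,T]$ into $S$ equal intervals. On the interval starting at $t_k$, variation of constants gives $s_v=f_k+g_k$, where

$$f_k(t)=\big(Ce^{A(t-t_k)}\phi(t_k)+d\big)^\top e^{At}v,\qquad g_k(t)=\sum_{i,j}\frac{t^i}{i!}K_{ij}(v)\,u_k^{[j+1]}(t).$$

Here the primitives $u_k^{[j+1]}$ start at $t_k$, so they are bounded by $(T/S)^{j+1}/(j+1)!$. Since $|\phi|\le e^T-1$ and $\|\mathbf L_A(X)\|\le2\|X\|$, the derivatives of $f_k$ satisfy $|f_k^{(l)}(t_k)|\le2^le^{2T}|v|$.

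Now impose on $v$ the linear conditions

$$f_k^{(l)}(t_k)=0\quad(l<L,\ \text{all }k),\qquad K_{ij}(v)=0\quad(i+2j<2L).$$

There are $SL+L(L+1)<n$ of them, so some unit vector satisfies them all. For this vector,

$$|f_k|\le e^{2T}\sum_{l\ge L}\frac{(2T/S)^l}{l!}\le n^{-L}e^{2T+2Tn/S},$$

$$|g_k|\le\sum_{i+2j\ge2L}\frac{T^i}{i!}\,\frac{(T/S)^{j+1}}{(j+1)!}\le n^{-L}e^{T\sqrt n+Tn/S}.$$

The last inequalities follow by multiplying the terms by $n^{l-L}\ge1$ and $n^{i/2+j+1-L}\ge1$, respectively. As $n/S\le\sqrt{n\log n}$, Lemma III.1 yields

$$\log\Gamma(T)\ge\sqrt n\log n-O\big(\sqrt{n\log n}\big).$$

*Quadratic outputs, upper bound.* Now let $L:=\lceil\sqrt n\rceil$. Let $J$ be the least positive integer with $J(2L-J+1)\ge n$, so that $J\le L$. Define

$$\pi_j:=\min\{(j+1)(2L-j),\,n\}-1,\qquad j=0,\dots,J-1.$$

These indices increase from $\pi_0=2L-1$ to $\pi_{J-1}=n-1$, and $\pi_j-\pi_{j-1}\le2(L-j)$. Equip the chain (10) with the output

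$$y=\frac14\sum_{j=0}^{J-1}(x_j+x_{\pi_j})^2. \tag{11}$$

The $2J$ indices in (11) are distinct. Thus $C$ is an orthogonal projector and (3) holds. Since $A^jB=\mathbf e_j$, we have

$$2K_{ij}(v)=v_{j-i}+v_{\pi_j-i}\qquad(j<J),$$

where components with negative index are zero.

For $k<L$, taking $j=0$ and $i=2L-1-k$ gives $v_k=2K_{i0}(v)$. For any other $k$, take the least $j$ with $\pi_j\ge k$, and put $i=\pi_j-k$. Then $i+2j<2L$ and $v_k=2K_{ij}(v)-v_{j-i}$, with $j-i<L$. Consequently,

$$|v|\le4\sqrt n\max_{i+2j<2L}|K_{ij}(v)|.$$

Since $A^n=0$, we have $\mathbf L_A^{2n-1}=0$ and $\ell<3n$. Apply (8) with $M=3L$. Then $r=2$ and $\Omega\le16\pi\theta^2$, so (9) gives

$$|\tilde x(t)|\le4\sqrt n\,(16\pi c^3)^L\,\theta^{2L+1}\Big(\langle\mathcal C\tilde z\rangle_t+\theta^{-3L}|\tilde x(t)|\Big).$$

Because $\theta\ge3L$, the coefficient of $|\tilde x(t)|$ on the right is at most $1/2$ for large $n$. Therefore (6) holds with

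$$\log G=(2L+1)\log\theta+O(L)=\sqrt n\log n+O(\sqrt n).$$

Together with Lemma III.2, these bounds prove the main result.

**Theorem III.1.** *Fix $T>0$. For single-input single-output systems satisfying (3), as $n\to\infty$,*

$$\log\Gamma_n^{\rm lin}(T)=n\log n+O(n),\qquad\log\Gamma_n^{\rm quad}(T)=\sqrt n\log n+O\big(\sqrt{n\log n}\big).$$

*The second rate is attained by system (10)–(11), using $3\lceil\sqrt n\rceil$ sinusoids of frequency $O(n)$. For this system and input, observer (5) with window $\min\{T,1\}$ satisfies (7) with $\log G=\sqrt n\log n+O(\sqrt n)$.*

### C. Multi-Output Systems

We next fix a system with arbitrary $p$ and $q$, and let $T\to0$. Define the decreasing subspaces

$$\mathcal N_N:=\{v:K_{ij}(v)=0\text{ whenever }i+j<N\},\qquad\mathcal N_N':=\mathcal N_N\cap\bigcap_{i\le N}\ker DA^i.$$

Let $\kappa$ and $\kappa'$ be the least $N\ge0$ for which $\mathcal N_N$ and $\mathcal N'_N$, respectively, are zero, or $\infty$ if there is none. Then $\kappa'\le\kappa$, with equality when $D=0$.

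Suppose $\kappa'<\infty$. Take a unit vector $v\in\mathcal N'_{\kappa'-1}$, or any unit vector if $\kappa'=0$. Since $|u^{[j+1]}(t)|\le t^{j+1}/(j+1)!$, expansion (4) gives

$$\|s_v\|_\infty\le\sum_{k\ge\kappa'}\frac{(2T)^k}{k!}\le e^{2T}\frac{(2T)^{\kappa'}}{\kappa'!}$$

for every input. If $\kappa'=\infty$, some $v\ne0$ has $s_v\equiv0$ for every input. In both cases Lemma III.1 bounds $\Gamma(T)$ from below.

Suppose $\kappa<\infty$, and apply (8) with $M=\kappa+1$. Both $\theta$ and $\Omega$ are constant multiples of $1/T$. The matrices $K_{ij}(v)$ with $i+j<\kappa$ determine $v$, so (9) implies

$$|\tilde x(t)|\le c_0T^{-\kappa}\big(\langle\mathcal C\tilde z\rangle_t+T^{\kappa+1}|\tilde x(t)|\big)$$

with $c_0$ independent of $T$. For small $T$, (6) follows with $G=2c_0T^{-\kappa}$.

The typical value of $\kappa$ can be computed exactly. Let $\beta_j:=\operatorname{rank}[B\ \ AB\ \cdots\ A^{j-1}B]$.

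**Lemma III.4.** *Let $(A,B)$ be controllable and let $A$ be cyclic. For Lebesgue-almost every $(C_1,\dots,C_q)$,*

$$\kappa=\min\{N:q(\beta_1+\dots+\beta_N)\ge n\}, \tag{12}$$

*and $\kappa'\ge\kappa-1$ for every $D$.*

For almost every $(A,B)$, the matrix $A$ is cyclic and $\beta_j=\min\{jp,n\}$. We have therefore obtained the following result.

**Theorem III.2.** *Let system (1) satisfy (3).*

1. *If $\kappa'<\infty$, then $\Gamma(T)\ge e^{-3T}\kappa'!\,(2T)^{-\kappa'}$ for all $T>0$. If $\kappa'=\infty$, then $\Gamma(T)=\infty$.*
2. *If $\kappa<\infty$, then $\Gamma(T)=O(T^{-\kappa})$ as $T\to0$. Under (8) with $M=\kappa+1$, observer (5) satisfies (7) with $G=O(T^{-\kappa})$. If also $D=0$, then $\Gamma(T)$ has exact order $T^{-\kappa}$.*
3. *For almost every $(A,B,C_1,\dots,C_q)$, $\kappa$ is the least integer with $pq\,\kappa(\kappa+1)/2\ge n$, and $\kappa'\in\{\kappa-1,\kappa\}$ for every $D$.*

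For linear outputs, $q(\kappa'+1)\ge n$, so part 1 recovers the classical exponent of at least $n/q-1$.

**Remark III.1.** The input has to become faster as the window shrinks. Let $q=1$ and fix a smooth input independent of $T$. Some $v\ne0$ cancels the first $n-1$ Taylor coefficients of $s_v$. Every estimator then has gain at least of order $T^{-(n-1)}$.

The least-squares estimator for (2), whenever it is unique, does worse. Some nonzero error solution has $\mathcal C\tilde z=O(t^{\ell-1})$. Its component $\tilde x$ is nonzero, because $(\Lambda,F)$ is observable and $m\le\ell-1$. The noise $\nu=\mathcal C\tilde z$ is fitted exactly, so the gain is at least of order $T^{-(\ell-1)}$.

For a generic system with $n=10$ and $p=q=1$, one has $m=55$. The two lower bounds have exponents $9$ and $64$, while input (8) achieves exponent $4$.

The following examples are understood after the rescaling (3), which does not change $\kappa$.

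*Example 1.* Take (10) with $n=6$ and $y=x_0x_5+x_0x_2+x_1x_2$. Then $K_{01}(v)=v_2$, $K_{11}(v)=v_1$, $K_{02}(v)=v_0+v_1$, and $K_{i0}(v)=v_{5-i}+v_{2-i}$ for $i\le2$. Hence $\kappa=3$ and $\Gamma(T)$ has order $T^{-3}$. Every linear output has exponent at least $5$.

*Example 2.* Consider the vehicle of [1, Example 3], with $\dot\rho=v_a+v_w$, $\dot v_a=u$, $\dot v_w=0$, and outputs $\frac12|\rho|^2$ and $\frac12|v_a|^2$. The matrices $K_{00}$, $K_{01}$ and $K_{11}$ return $v_a$, $\rho$ and $v_a+v_w$, respectively, while $K_{10}=0$. Thus the optimal gain has order $T^{-3}$ in every spatial dimension.

## IV. Conclusion

With a bounded probing input, a quadratic output can be much better conditioned than any linear output. For the best normalized single-input single-output systems on a fixed window, the logarithm of the noise gain falls from $n\log n$ to $\sqrt n\log n$. For generic systems on short windows, the exponent is about $\sqrt{2n/(pq)}$. The immersion of [1] attains these rates in spite of its auxiliary states.

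The results are asymptotic, and the constants in Lemma III.3 are large. When $D\ne0$, the short-window exponent is only bracketed between $\kappa'$ and $\kappa$. It remains open whether a random quadratic output attains the fixed-window rate of Theorem III.1, and how much of the advantage survives process noise.

## Appendix

### A. Proof of Lemma II.1

Order the points. The coefficients of the $l$-th Lagrange basis polynomial have absolute sum at most $2^{M-1}(4M)^{M-1}/(l!\,(M-1-l)!)$. Summing over $l=0,\dots,M-1$ gives $(16M)^{M-1}/(M-1)!\le(16e)^M$. ∎

### B. Proof of Lemma III.1

In the noise-free run, the estimate must equal $\phi(T)$. Under the same input, the trajectory $\phi+\varepsilon e^{At}v$ has an output that differs from that of $\phi$ by $\varepsilon s_v+O(\varepsilon^2)$. Choose the noise to cancel this difference. The scheme then sees the same measurement, so it produces the same input and the same estimate. Hence

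$$\varepsilon|e^{AT}v|\le\gamma\big(\varepsilon\|s_v\|_\infty+O(\varepsilon^2)\big).$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and use $|e^{AT}v|\ge e^{-T}|v|$. The expansion in (4) follows from $\phi=\sum_jA^jBu^{[j+1]}$. ∎

### C. Proof of Lemma III.2

Since $T\le1$, (6) gives $|\tilde x(t+T)|\le eG\langle\mathcal C\tilde z\rangle_t$. Fit a solution of (2) to the measurement by least squares on $[0,T]$. The resulting error is an error solution whose output is an orthogonal projection of $\nu$ in $L^2$. Thus $\Gamma(T)\le eG$.

For the observer, $W:=P^{-1}$ solves the linear equation

$$\dot W=-\mathcal A^\top W-W\mathcal A+\mathcal C^\top\mathcal C-W/T,$$

so it exists and is positive definite for all $t\ge0$. With $\eta:=\hat z-z$ and $V:=\eta^\top W\eta$,

$$\dot V=-V/T-|\mathcal C\eta|^2+2\nu^\top\mathcal C\eta\le-V/T+|\nu|^2.$$

Therefore $V(t)\le e^{-t/T}V_0+T\|\nu\|_\infty^2$. For $t\ge T$, let $\tilde z$ be the error solution with $\tilde z(t)=\eta(t)$. Integrating the equation for $W$ gives

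$$V(t)\ge e^{-1}T\langle\mathcal C\tilde z\rangle_{t-T}^2\ge e^{-3}TG^{-2}|\hat x(t)-x(t)|^2.$$

Since $e^{3/2}<5$, (7) follows. ∎

### D. Proof of Lemma III.3

Measure time from the start of the window. Put

$$v:=\tilde x(0),\qquad g:=\mathcal C\tilde z,\qquad\varepsilon:=p\big(\langle g\rangle_0+\theta^{-M}|v|\big).$$

We write $X\lesssim Y$ if $X\le c_1^MY$ for an absolute constant $c_1$. Note that $\theta\ge2$.

*Step 1: Form of the output.* If $\dot w=Aw+Bu$, then

$$\frac d{dt}(w^\top Q_k\tilde x)=w^\top\mathbf L_A(Q_k)\tilde x+(Bu)^\top Q_k\tilde x.$$

Subtracting $(w^\top Q_k\tilde x)_k$ from $\tilde\xi$ thus turns $\tilde z$ into a solution of the time-invariant equation with matrix $\mathcal A(0)$. Taking for $w$ the sinusoidal response to (8), we obtain

$$g(t)=\frac1{2pM}\sum_{\omega\in\{\pm\omega_{al}\}}e^{\iota\omega t}R_\omega e^{At}v+f(t),\qquad f(t)=\mathcal Ce^{\mathcal A(0)t}z_0, \tag{13}$$

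for some $z_0$. For $\omega=\pm\omega_{al}$, the matrix $R_\omega$ has rows $((\iota\omega I-A)^{-1}B\mathbf e_a)^\top C_h$, multiplied by a common unimodular number that accounts for the time shift. In particular, $\|R_\omega\|\le1$.

*Step 2: Isolating one frequency.* Fix $\omega=\omega_{al}$, and put $\delta:=\pi/\omega$ and $\alpha:=2\pi/\Delta=1/(4\theta)$. The choice of $r$ ensures

$$\ell\delta\le T/8,\qquad M\alpha=T/4,\qquad\delta\theta\le1/16.$$

Let $\tau$ run over the $\ell$ eigenvalues of $\mathcal A(0)$, with multiplicity. They satisfy $|\tau|\le2$. Define the commuting filters

$$(E\varphi)(t):=\frac1\alpha\int_0^\alpha\varphi(t+s)\,ds,\qquad(E_\tau\varphi)(t):=\frac{\varphi(t+\delta)+e^{\tau\delta}\varphi(t)}{1+e^{\tau\delta}},$$

and let $H:=E^M\prod_\tau E_\tau$. For $t\in[0,T/2]$, $H\varphi(t)$ depends only on values in $[0,T]$.

We have $|e^{\tau\delta}-1|\le3\delta\le1/2$. Hence each $E_\tau$ increases the supremum by a factor of at most $(2+3\delta)/(2-3\delta)\le1+4\delta$, and their product increases it by at most $e^{4\ell\delta}<2$.

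Multiply (13) by $e^{-\iota\omega t}$ and apply $H$. On $[0,T/2]$, the terms behave as follows.

- The left side is at most $4\sqrt M\langle g\rangle_0$, by the Cauchy–Schwarz inequality in one factor $E$.
- The term $f$ disappears. Indeed $e^{-\iota\omega\delta}=-1$, and $\prod_\tau(e^{\tau\delta}I-e^{\mathcal A(0)\delta})=0$ by the Cayley–Hamilton theorem.
- Each other frequency gives $e^{\iota k\Delta t}R_{\omega'}e^{At}v$ with an integer $k\ne0$. The filter $E$ multiplies $v$ by $\alpha^{-1}(A+\iota k\Delta I)^{-1}(e^{\alpha A}-I)$, whose norm is at most $2/(\Delta-1)\le1/\theta$. The filtered term is therefore at most $2e\,\theta^{-M}|v|$.
- The frequency $\omega$ gives $R_\omega e^{At}\Pi(A)v$, where $\|\Pi(A)\|\le2e$ and

$$\Pi(s):=\Big(\frac{e^{\alpha s}-1}{\alpha s}\Big)^M\prod_\tau\Big(1+\frac{e^{\delta s}-1}{1+e^{\tau\delta}}\Big).$$

It follows that $|R_\omega e^{At}\Pi(A)v|\lesssim\varepsilon$ on $[0,T/2]$.

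*Step 3: Interpolation in time.* Let $\eta_i:=R_\omega A^i\Pi(A)v$, so that $|\eta_i|\le2e|v|$. The tail $\sum_{i\ge M}\eta_it^i/i!$ is at most $2e^2T^M|v|/M!\lesssim\varepsilon$. Apply Lemma II.1 to the remaining polynomial in $t/T$, at the points $k/(2M)$, $0\le k<M$. This gives $|\eta_i|T^i/i!\lesssim\varepsilon$ for $i<M$. Since $i!\le M^i$ there, we get

$$|\eta_i|\lesssim\theta^i\varepsilon. \tag{14}$$

For $i\ge M$, (14) holds directly because $|v|\le\theta^M\varepsilon$.

*Step 4: Removing the filter.* Give power series the submultiplicative norm $\|\sum b_ks^k\|_\theta:=\sum|b_k|\theta^k$. Each of the first $M$ factors of $\Pi$ differs from $1$ by at most $4(e^{1/4}-1)-1<1/2$. Each remaining factor differs from $1$ by at most $\frac23(e^{\delta\theta}-1)\le\delta\theta$. By the Neumann series, $1/\Pi=\sum b_ks^k$ satisfies

$$\|1/\Pi\|_\theta\le2^Me^{2\ell\delta\theta}\le3^M.$$

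As $\|A\|<\theta$, we may write $R_\omega A^iv=\sum_kb_k\eta_{i+k}$. Then (14) gives

$$|R_\omega A^iv|\lesssim\theta^i\varepsilon\qquad\text{for all }i\ge0. \tag{15}$$

*Step 5: Interpolation in frequency.* Fix $a$ and $i$. The points $\zeta_l:=\Omega/\omega_{al}$ lie in $(1/2,1]$ and are at least $r\Delta/(4\Omega)=1/(4M)$ apart. Expanding the resolvent gives, up to a unimodular factor,

$$\zeta_l^{-1}R_{\omega_{al}}A^iv=\sum_{j\ge0}(\iota\Omega)^{-j-1}K_{ij}(v)\mathbf e_a\,\zeta_l^j.$$

The terms with $j\ge M$ sum to at most $2\Omega^{-M-1}|v|\le\varepsilon$. By (15) and Lemma II.1,

$$|K_{ij}(v)\mathbf e_a|\lesssim\Omega^{j+1}\theta^i\varepsilon\qquad(j<M).$$

Summing over $a$ proves (9). ∎

### E. Proof of Lemma III.4

Fix $N$. Choose an invertible matrix $Z=[w_1\cdots w_n]$ whose first $\beta_j$ columns span the range of $[B\ \cdots\ A^{j-1}B]$, for every $j\le N$. The integers $\lambda_s:=\#\{j\le N:\beta_j\ge s\}$ are nonincreasing in $s$ and sum to $\beta_1+\dots+\beta_N$. From the definition of $K_{ij}$,

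$$\mathcal N_N^\perp=\operatorname{span}\{(A^\top)^iC_hw_s:\ i<\lambda_s,\ s\le n,\ h\le q\}. \tag{16}$$

Thus $\mathcal N_N=\{0\}$ requires $q\sum_s\lambda_s\ge n$. Assume this inequality. The condition that (16) equals $\mathbb R^n$ is the nonvanishing of some minor, so it suffices to find one symmetric tuple that satisfies it.

First replace the $C_h$ by arbitrary matrices $G_h$, so that the vectors $G_hw_s$ can be chosen freely. Let $g$ be a cyclic vector of $A^\top$. Choose these vectors of the form $(A^\top)^kg$, with exponents such that the strings in (16) follow one another. The span is then $\mathbb R^n$.

This property survives small perturbations. We may therefore assume $Z^\top G_hZ=X_hY_h$, with $X_h$ lower triangular, $Y_h$ upper triangular, and both invertible. Set

$$C_h:=Z^{-\top}X_hX_h^\top Z^{-1}.$$

These matrices are symmetric, and $C_hZ=G_hZ\,Y_h^{-1}X_h^\top$ with $Y_h^{-1}X_h^\top$ upper triangular and invertible. For every $s$, the first $s$ columns of $C_hZ$ and $G_hZ$ therefore span the same space. Since $\lambda_s$ is nonincreasing, the span (16) is unchanged. This proves (12).

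Finally, let $\kappa\ge2$ be given by (12). Then $\beta_{\kappa-1}<n$, and controllability implies $\beta_{\kappa-1}\ge\kappa-1$. The codimension of $\mathcal N'_{\kappa-2}$ is at most

$$q(\beta_1+\dots+\beta_{\kappa-2})+q(\kappa-1)\le q(\beta_1+\dots+\beta_{\kappa-1})<n.$$

Hence $\kappa'\ge\kappa-1$. The case $\kappa=1$ is trivial. ∎

## References

[1] S. Berkane, D. Theodosis, T. Hamel, and D. V. Dimarogonas, "State estimation for linear systems with quadratic outputs," arXiv:2312.10684, 2023.

[2] M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input-output differential systems," *SIAM J. Control Optim.*, vol. 21, 1983.

[3] D. Theodosis, S. Berkane, and D. V. Dimarogonas, "State estimation for a class of linear systems with quadratic output," arXiv:2006.02688, 2020.

[4] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, 2017.

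[5] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[6] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Systems*, vol. 1, 1988.

[7] E. Trélat and E. Zuazua, "Two-term small-time spectral expansions for controllability Gramians," arXiv:2609.37077, 2026.

[8] W. Kang and L. Xu, "Computational analysis of control systems using dynamic optimization," arXiv:0906.0215, 2009.

[9] P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Adding virtual measurements by signal injection," arXiv:1510.00338, 2015.

[10] D. Surroop, P. Combes, P. Martin, and P. Rouchon, "Third-order virtual measurements with signal injection," in *Proc. IEEE Conf. Decision and Control*, 2019.

[11] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[12] A. Townsend and H. Wilber, "On the singular values of matrices with high displacement rank," arXiv:1712.05864, 2017.

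[13] G. Besançon, Ed., *Nonlinear Observers and Applications*. Springer, 2007.
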